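# Sharp Limits of the $\mathsf{TC}^0$ Bound for RoPE-based Tensor Attention of Growing Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention lets a query attend to tuples of $k$ tokens. For $k=2$, Li, Liang, Shi, Song and Wan showed that constant-depth, polynomial-precision tensor attention Transformers with Rotary Position Embedding (RoPE) lie in uniform $\mathsf{TC}^0$. Such Transformers therefore cannot solve the fixed membership and $(A_{F,r})^*$ closure problems unless $\mathsf{TC}^0=\mathsf{NC}^1$. We determine how far this extends when $k$ grows with the input length $n$.

For hidden dimension $d\ge4$ and logit range $n^b$, the controlling quantity is $w=\min\{k,d(b+1)\}$. Constant-depth threshold circuits of size $n^{O(w)}$ suffice. Under the Exponential Time Hypothesis, one explicit layer needs time $n^{\Omega(w)}$ for $w\le\sqrt n$. For constant dimension and bounded entries, the resulting threshold is $k=\Theta(\log n)$.

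We also show unconditionally that some restriction on the order is necessary. A single four-dimensional RoPE head of linear order solves both problems above. At polynomial order, constant-depth Transformers recognize exactly the languages decidable in polynomial time with constantly many $\#\mathsf P$ queries.

## 1 Introduction

Large language models are built on the Transformer [VSP+17], and circuit complexity explains several limits of this architecture. Constant-depth Transformers can be simulated in uniform $\mathsf{TC}^0$, both at logarithmic precision [MS23] and at polynomial precision [Chi25]. Adding RoPE [SAL+24] does not change this [CLL+24].

Tensor attention [SHT23, AS24] was designed to go beyond pairwise interactions. A head of order $k+1$ has $k$ key matrices and takes a softmax over all $k$-tuples of positions. Li et al. [LLS+24] combined third-order attention with RoPE and proved that the $\mathsf{TC}^0$ bound still holds. They deduced conditional impossibility results for two $\mathsf{NC}^1$-complete problems.

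Their simulation writes down the whole attention matrix. This works for every constant $k$, but the matrix has superpolynomial size as soon as $k$ is unbounded. The following question is left open:

> *How large can the order of RoPE-based tensor attention be before the $\mathsf{TC}^0$ bound fails, and what can it compute beyond that point?*

The answer depends on the hidden dimension $d$ and on the logit range, which is the largest difference between two logits of one query. For logit range at most $n^b$, put
$$w:=\min\{k,\ d(b+1)\}.$$
Our contributions are the following.

- **The bound extends to unbounded order.** Constant-depth Transformers have uniform constant-depth threshold circuits of size $n^{O(w)}$. With constant dimension and polynomial logit range, they stay in $\mathsf{TC}^0$ at every polynomial order (Theorem 4.3).
- **The exponent is optimal.** Under the Exponential Time Hypothesis (ETH), one layer with weights in $\{-1,0,1,2\}$ needs time $n^{\Omega(\min\{w,\sqrt n\})}$, given a mild growth condition on $w$. A parameter regime is thus either in $\mathsf{TC}^0$ or outside polynomial time (Theorem 6.8). For $d=4$ and bounded entries, the change occurs at $k=\Theta(\log n)$ (Theorem 6.9).
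- **High order solves both problems of [LLS+24].** One head with $d=4$, the standard RoPE frequencies and $k=O(n)$ recognizes any regular language. It uses no MLP and no other positional information. Linear order is necessary for one head, while $m$ layers need only $k=O(n^{1/m})$ (Theorem 5.4 and Proposition 5.5).
- **Polynomial order has an exact characterization.** The recognized class is $\mathsf P^{\#\mathsf P[O(1)]}$, already for $d=4$ (Theorem 5.6). The $\mathsf{TC}^0$ bound fails unconditionally at order $2^{(\log n)^{1/c}}$, for every constant $c$ (Theorem 6.10).

## 2 Related Work

**Circuit Complexity of Transformers.** The closest work is [LLS+24], whose architecture and test problems we use. We measure numerical accuracy by absolute error, as proposed by Chiang [Chi25]. For padded matrix attention, the $\mathsf{TC}^0$ characterization is robust to increases in width and precision [SMCS26]. Logarithmic depth suffices for all regular languages [LAG+23]. Our results concern order as the growing resource.

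**Computation of High-order Attention.** Sanford, Hsu and Telgarsky [SHT23] define attention of every order. Dussolle and Liò [DL25] study its smoothing properties and a determinant-based RoPE, which we do not treat. Alman and Song [AS23, AS24] use polynomial approximation to obtain almost-linear-time algorithms for small entries, with conditional lower bounds. Gupta et al. [GHS+25] treat matrix attention at any temperature. Chakrabarti, Pitassi and Alman [CPA26] give algorithms and lower bounds for general interaction patterns.

Our upper bound adapts the polynomial method of [AS24]. The exchange of sums and products behind it also appears for general order in [UQ25]. To our knowledge, earlier work does not locate the boundary of $\mathsf{TC}^0$ or of polynomial time for growing order, and does not identify the class obtained at polynomial order.

**Reduction Techniques.** We use several known devices:

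- packing equations into digits [Kar72];
- grouping variables, as in the lower bound for $k$-SUM [PW10];
- polynomial interpolation [Val79];
- testing equality with a concave quadratic logit (see, e.g., [BKLP24]);
- selecting a fixed offset with RoPE [BVP+25].

Proposition 5.5 is a threshold-degree argument [MP69], of the kind applied to matrix attention in [RST26].

**Roadmap.** Section 3 fixes the model and collects tools. Section 4 proves the upper bound. Section 5 constructs the four-dimensional head. Section 6 proves the lower bounds, and Section 7 concludes.

## 3 Preliminary

Section 3.1 sets notation, and Section 3.2 recalls results from complexity theory. Section 3.3 gives two facts about tensor products. Section 3.4 defines the architecture.

### 3.1 Essential Notations

We write $[n]=\{1,\dots,n\}$. Positions form the set $J=\{0,1,\dots,n\}$, which leaves room for a start token. Tuples of positions are written $\mathbf j=(j_1,\dots,j_k)$, and $\mathbf 0$ is the all-zero tuple. Logarithms are in base 2. For a multi-index $\alpha$, we use $|\alpha|=\sum_a\alpha_a$, $\alpha!=\prod_a\alpha_a!$ and $y^\alpha=\prod_a y_a^{\alpha_a}$.

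A *$p$-bit number* is a multiple of $2^{-p}$ of absolute value at most $2^p$. The integers $k\ge1$, $d\ge2$ (even), $b\ge0$ and $p\ge1$ are polynomially bounded functions of $n$, computable from $1^n$ in $\mathsf{TC}^0$. Hidden constants may depend on these polynomials. Asymptotic statements concern all sufficiently large $n$.

### 3.2 Circuit Complexity

Throughout, $\mathsf{TC}^0$ and $\mathsf{NC}^1$ are $\mathsf{DLOGTIME}$-uniform. In our upper bounds, *uniform constant-depth threshold circuits of size $T^{O(1)}$* means a $\mathsf{TC}^0$ computation on the input padded to length $T$. The class $\mathsf P^{\#\mathsf P[O(1)]}$ consists of the languages decidable in polynomial time with a constant number of adaptive queries to a $\#\mathsf P$ function.

**Fact 3.1** (Arithmetic in $\mathsf{TC}^0$, [HAB02]; Theorem 2 and Lemma 5 of [Chi25]). *Comparison, rounded division, maximum, iterated addition and iterated multiplication of rational numbers are in $\mathsf{TC}^0$.*

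Summing Taylor series then gives $\sin x$ and $\cos x$ to polynomially many digits in $\mathsf{TC}^0$, for $|x|\le\mathrm{poly}(n)$.

**Fact 3.2** (Toda [Tod91]). *Every language in the polynomial hierarchy is decidable in polynomial time with one $\#\mathsf P$ query.*

**Fact 3.3** (Allender [All99]). *The permanent of $r\times r$ zero-one matrices has no uniform constant-depth threshold circuits of size $2^{(\log r)^{O(1)}}$. Here uniformity means that connections are decidable in time logarithmic in the circuit size.*

**Hypothesis 3.4** (ETH). *For some $\delta_0>0$, no deterministic algorithm decides 3-SAT with $N$ clauses in time $O(2^{\delta_0N})$.*

By the sparsification lemma [IPZ01], this is equivalent to the usual formulation in terms of variables.

### 3.3 Tensor Operation Analysis Techniques

Let $T_D(z)=\sum_{l=0}^Dz^l/l!$. The first fact removes the sum over tuples.

**Fact 3.5** (Factorization). *Let $z(\mathbf j)=\sum_{a=0}^dc_a\prod_{t=1}^k(y_{t,j_t})_a$, where $c,y_{t,j}\in\mathbb R^{d+1}$. For all reals $\nu_{t,j}$,*
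$$\sum_{\mathbf j\in J^k}T_D(z(\mathbf j))\prod_{t=1}^k\nu_{t,j_t}=\sum_{|\alpha|\le D}\frac{c^\alpha}{\alpha!}\prod_{t=1}^k\Big(\sum_{j\in J}\nu_{t,j}\,y_{t,j}^\alpha\Big).$$

*Proof.* The multinomial theorem gives $T_D(z(\mathbf j))=\sum_{|\alpha|\le D}\frac{c^\alpha}{\alpha!}\prod_ty_{t,j_t}^\alpha$. For each $\alpha$, the sum over $\mathbf j$ splits into $k$ independent sums. ∎

The second fact lets a product of keys compute a sum.

**Fact 3.6** (Linearization). *Let $|\lambda_t|\le M$ for $t\in[k]$, let $0<\epsilon\le1/(kM)$, and let $Y=\prod_t(1+\epsilon\lambda_t)$. Then*
$$\Big|\frac{Y-1}{\epsilon}-\sum_t\lambda_t\Big|\le\epsilon(kM)^2.$$

*Proof.* The terms of $Y$ of degree at least two in $\epsilon$ have total absolute value at most $\sum_{l\ge2}(\epsilon kM)^l/l!\le(\epsilon kM)^2$. ∎

### 3.4 Transformer Block

Fix frequencies $\theta_1,\dots,\theta_{d/2}\in[0,1]$. For an integer $u$, let $R_u$ be the block-diagonal matrix whose $c$-th block is the plane rotation by $u\theta_c$. Thus $R_uR_{u'}=R_{u+u'}$. The standard frequencies for $d=4$ are $(1,1/100)$.

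**Definition 3.7** (RoPE-based tensor attention with $k$ key factors). Let $X\in\mathbb R^{J\times d}$, and let $W_Q,W_{K_t},W_{V_t}\in\mathbb R^{d\times d}$ for $t\in[k]$. Write $q_j,\kappa_{t,j},v_{t,j}$ for row $j$ of $XW_Q,XW_{K_t},XW_{V_t}$, viewed as column vectors. The logits and the output are
$$s_i(\mathbf j)=\frac1d\sum_{a=1}^d(q_i)_a\prod_{t=1}^k(R_{i-j_t}\kappa_{t,j_t})_a,\qquad
\mathsf{Attn}(X)_{i,a}=\frac{\sum_{\mathbf j\in J^k}e^{s_i(\mathbf j)}\prod_t(v_{t,j_t})_a}{\sum_{\mathbf j\in J^k}e^{s_i(\mathbf j)}}.$$
The *logit range* is $\max_{i,\mathbf j,\mathbf j'}|s_i(\mathbf j)-s_i(\mathbf j')|$.

For $k=2$, this is the layer of [LLS+24] written in coordinates. Zero frequencies give tensor attention without RoPE.

A family of layers is *uniform* if its weights have polynomially many bits and are computable from $1^n$ in $\mathsf{TC}^0$, and the same holds for any polynomial number of digits of its frequencies. To *evaluate a layer at precision $p$* is to compute every output entry within $2^{-p}$, on all $p$-bit inputs that satisfy the stated promise.

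**Definition 3.8** (Multi-layer Transformer). A Transformer is a composition
$$g_m\circ\mathsf{Attn}_m\circ\cdots\circ g_1\circ\mathsf{Attn}_1\circ g_0$$
of uniform layers, each with at most $k$ key factors, and $\mathsf{TC}^0$ maps $g_i$. The map $g_0$ embeds the input word, and $g_m$ outputs a bit.

In a *run* at precision $p$, each attention output is replaced by some multiple of $2^{-p}$ within distance $2^{-p}$. The Transformer *recognizes* a language if every run gives the correct answer. A bound on its logit range must hold in every layer of every run.

The assumption on the $g_i$ is that of [LLS+24]. That paper rounds each floating-point operation, whereas we bound the error of each layer. In particular, none of our constructions exploits a rounding rule.

**Lemma 3.9** (Stability).

- **Part 1.** *If every logit changes by at most $\zeta$, the softmax distribution changes by at most $2\zeta$ in $\ell_1$.*
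- **Part 2.** *Suppose each entry of $X$, of the weights and of the rotation matrices changes by at most $\eta$. Suppose also that these entries have absolute value at most $U\ge2$ before and after the change. Then every logit and every output entry changes by at most $\eta(dU)^{O(k)}$.*

*Proof.* When the logits move in direction $\Delta$, the probability $\pi(\mathbf j)$ has derivative $\pi(\mathbf j)(\Delta(\mathbf j)-\mathbb E_\pi\Delta)$. This derivative has $\ell_1$ norm at most $2\|\Delta\|_\infty$, which proves Part 1.

Each logit and each product of values is a sum of $d^{O(k)}$ monomials of degree $O(k)$ in the listed entries. It is therefore bounded by $(dU)^{O(k)}$ and changes by at most $\eta(dU)^{O(k)}$. Part 2 now follows from Part 1. ∎

Consequently, real entries of size $2^{\mathrm{poly}(n)}$ can be rounded to polynomially many bits while changing logits and outputs by at most any prescribed $2^{-\mathrm{poly}(n)}$.

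## 4 Complexity of Tensor Attention Transformers of Arbitrary Order

Section 4.1 approximates the exponential. Section 4.2 evaluates one layer, and Section 4.3 gives the bound for Transformers.

### 4.1 Approximating the Exponential

**Lemma 4.1** (Relative error). *Let $B,P\ge1$ be integers and $D=6B+P$. Then $|T_D(z)-e^z|\le2^{-P}e^z$ whenever $|z|\le B$.*

*Proof.* By Taylor's theorem, the relative error is at most
$$\frac{e^BB^{D+1}}{(D+1)!}\le e^B\Big(\frac{eB}{D+1}\Big)^{D+1}\le e^B2^{-D}\le2^{-P}.\qquad∎$$

### 4.2 Single Tensor Attention Layer

**Lemma 4.2** (One layer). *On inputs of logit range at most $n^b$, a uniform layer can be evaluated at any polynomial precision by uniform constant-depth threshold circuits of size $n^{O(w)}$.*

*Proof.* Round the rotation matrices using Lemma 3.9, so that the output changes by at most $2^{-p-2}$ and the logit range is at most $B=n^b+1$. All queries, rotated keys and values are now rationals with polynomially many bits, computable in $\mathsf{TC}^0$. Every product of values is bounded in absolute value by some $V=2^{\mathrm{poly}(n)}$. We treat all output entries in parallel, so fix one, in row $i$. We give two circuits and use the one with the smaller exponent.

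*Size $n^{O(d(b+1))}$.* Let $z(\mathbf j)=s_i(\mathbf j)-s_i(\mathbf 0)$, so that $|z(\mathbf j)|\le B$. This function has the form in Fact 3.5, with $c_0=-s_i(\mathbf 0)$ and $(y_{t,j})_0=1$.

Take $P=p+4+\lceil\log V\rceil$ and $D=6B+P$. By Lemma 4.1, replacing $e^z$ with $T_D(z)$ amounts to changing each logit by at most $2^{1-P}$. By Lemma 3.9, the output changes by at most $2^{2-P}V\le2^{-p-2}$.

Compute the new numerator and denominator exactly from the right side of Fact 3.5, using $\nu_{t,j}=1$ for the denominator. Since $D=n^{O(b+1)}$, there are at most $(D+1)^{d+1}=n^{O(d(b+1))}$ multi-indices. The expression consists of a constant number of nested iterated sums, products and quotients, each with $n^{O(d(b+1))}$ arguments. Fact 3.1 gives the claimed size. Finally, divide with error at most $2^{-p-2}$.

*Size $n^{O(k)}$.* As in [LLS+24], list all $(n+1)^k$ logits. Subtract their maximum, and discard those below $-B'$, where $B'=P+k\lceil\log(n+1)\rceil$. The discarded tuples have total probability at most $2^{-P}$, so the output changes by at most $2^{1-P}V\le2^{-p-2}$. Apply Lemma 4.1 with $B'$ to the remaining logits, then sum and divide as above.

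In each construction, the total error is at most $2^{-p}$. ∎

### 4.3 Circuit Complexity Bound

**Theorem 4.3** (Upper bound). *Let a Transformer have $O(1)$ layers, polynomial precision and logit range at most $n^b$. Then one of its runs can be computed by uniform constant-depth threshold circuits of size $n^{O(w)}$. In particular, any language it recognizes is in $\mathsf{TC}^0$ in each of these cases:*

1. *$k=O(1)$;*
2. *$d=O(1)$ and the logit range is polynomial, for any $k\le\mathrm{poly}(n)$;*
3. *$d=O(1)$, all weights and layer inputs are bounded by a constant, and $k=O(\log n)$.*

*Proof.* Evaluate each layer within $2^{-p-1}$ by Lemma 4.2, and round to the nearest multiple of $2^{-p}$. Composing these circuits with those for the $g_i$ computes a run in constant depth and size $n^{O(w)}$.

In cases 1 and 2 we have $w=O(1)$. In case 3 every logit has absolute value $2^{O(k)}=\mathrm{poly}(n)$, so case 2 applies. ∎

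## 5 Expressive Power of RoPE-based Tensor Attention

We now allow large logits and construct a head of dimension four. RoPE forces each key factor either to read a prescribed token or to guess one bit. Two further coordinates verify all guesses at once.

Sections 5.1 and 5.2 prepare these two mechanisms. Section 5.3 builds the head, and Section 5.4 applies it. Throughout this section, $\theta_1=1$ and $\theta_2=1/100$.

### 5.1 A Trigonometric Gap

**Lemma 5.1** (Nonzero offsets). *Let $n\ge2$ and $\gamma=n^{-82}/5$. Then $|\cos u|\le1-\gamma$ for all integers $u$ with $1\le|u|\le n$.*

*Proof.* Assume $u>0$, and let $l\pi$ be the multiple of $\pi$ nearest to $u$. Mahler [Mah53] proved that $|\pi-u/l|>l^{-42}$ for all positive integers $u$ and $l\ge2$. Hence $|u-l\pi|\ge n^{-41}$ if $l\ge2$. If $l\le1$, then $|u-l\pi|\ge0.14\ge n^{-41}$.

It follows that $|\sin u|\ge(2/\pi)n^{-41}$. Therefore $|\cos u|\le1-\frac12\sin^2u\le1-\gamma$. ∎

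### 5.2 A Circuit as One Linear Equation

A *letter* is an integer in $[0,2^\ell)$. Let $C(x;z)$ be a circuit of binary NAND gates with $N$ nodes, inputs included. Its inputs are the bits of letters $x_1,\dots,x_h$, where $1\le h\le n$, and a possibly empty string $z$ of auxiliary bits.

**Lemma 5.2** (One equation). *There are $H\le2N$ and integers $c_t,a_g,\tau$ of absolute value $2^{O(\ell N)}$ with the following property. For every $x$, the solutions $u\in\{0,1\}^H$ of*
$$\sigma(x,u):=\sum_{t=1}^hc_tx_t+\sum_{g=1}^Ha_gu_g-\tau=0$$
*are in bijection with the strings $z$. In the solution corresponding to $z$, a designated coordinate $u_{\rm out}$ equals $C(x;z)$.*

*Proof.* Introduce a Boolean unknown for each node and a Boolean slack for each gate. For letter $t$, impose $\sum_{l<\ell}2^lu_{t,l}-x_t=0$ on its input nodes. For a gate with inputs $f,f'$, output $o$ and slack $s$, impose
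$$f+f'+2o-s-2=0.$$
When $f+f'$ equals $0,1,2$, the unique solution $(o,s)$ is $(1,0),(1,1),(0,0)$, respectively. Thus $o=\mathrm{NAND}(f,f')$, and each $z$ extends to exactly one solution of the system.

There are at most $N$ equations. Each left side has absolute value less than $\Lambda=2^{\ell+1}$. Multiply the left sides by $1,\Lambda,\Lambda^2,\dots$ and add them to obtain $\sigma$. If some left side is nonzero, the first such side is not divisible by $\Lambda$, so $\sigma\ne0$. ∎

### 5.3 Single RoPE-based Tensor Attention Layer

We embed a letter $x$ as the *letter row* $(1,x,x^2,0)$. The *start row* is $(0,0,0,1)$. Neither depends on the position.

**Lemma 5.3** (One head computes an acceptance probability). *Let $N,P\le\mathrm{poly}(n)$. There is a layer with $d=4$ and $k\le3N$ such that the following holds. Suppose $X$ consists of start rows and letter rows, row $i$ is a start row, and rows $i+1,\dots,i+h$ hold the letters $x_1,\dots,x_h$. Then*
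$$\Big|\mathsf{Attn}(X)_{i,1}-\Pr_z[C(x;z)=1]\Big|\le2^{-P}.$$
*The weights have polynomially many bits and are computable in $\mathsf{TC}^0$ from $C$, $1^n$ and $1^P$.*

*Proof.* Take the equation of Lemma 5.2 and let $k=h+H$. Put $\lambda_1(x)=c_1x-\tau$ and $\lambda_t(x)=c_tx$ for $2\le t\le h$. Let $M=2^{O(\ell N)}$ bound all $|\lambda_t(x)|$ and $|a_g|$. Set
$$\beta=4\big(P+4+k\lceil\log(n+1)\rceil\big),\quad \xi=\frac{2^{-P-4}}{\beta},\quad \epsilon=\frac{\xi}{(kM)^2},\quad \Gamma=\frac{3\cdot5^k\beta}{\gamma\epsilon^2}.$$

*Weights.* Let $\phi(y)=(1,0,y,y^2)^\top$. We use $h$ reading factors and $H$ guessing factors, with the following images.

| Map | Start row | Letter row of $x$ |
|---|---|---|
| Key of reading factor $t$ | $0$ | $R_t\,\phi(1+\epsilon\lambda_t(x))$ |
| Key of guessing factor $g$ | $\phi(1)$ | $R_1\,\phi(1+\epsilon a_g)$ |
| Query | $4(\Gamma,\,0,\,2\beta/\epsilon^2,\,-\beta/\epsilon^2)^\top$ | $0$ |

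Every coordinate in the last column is a polynomial of degree at most two in $x$. So each map is a linear function of the embedding.

The first value coordinate is $X_{j,1}+X_{j,4}=1$ in every factor, except that it is $X_{j,1}$ in the factor that guesses $u_{\rm out}$. The other value coordinates are zero.

*Legal tuples.* Call a tuple *legal* if each reading factor $t$ selects position $i+t$, and each guessing factor $g$ selects $i+u_g$ for some $u_g\in\{0,1\}$. Legal tuples correspond to vectors $u\in\{0,1\}^H$. Their product of first value coordinates is $u_{\rm out}$.

On a legal tuple, all rotations cancel. Let
$$Y=\prod_t(1+\epsilon\lambda_t(x_t))\prod_g(1+\epsilon a_gu_g),\qquad s^*=\Gamma+\beta/\epsilon^2.$$
The logit is
$$\Gamma+\frac{\beta}{\epsilon^2}(2Y-Y^2)=s^*-\beta\Big(\frac{Y-1}{\epsilon}\Big)^2.$$
By Fact 3.6, $(Y-1)/\epsilon$ is within $\xi\le1/2$ of the integer $\sigma(x,u)$. If $\sigma=0$, the logit is within $\beta\xi^2\le2^{-P-4}$ of $s^*$. Otherwise it is at most $s^*-\beta/4$.

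*Illegal tuples.* The first coordinate of every rotated key is zero or a cosine. In an illegal tuple, at least one of these coordinates is zero or the cosine of a nonzero integer in $[-n,n]$. By Lemma 5.1, their product is at most $1-\gamma$.

All arguments of $\phi$ lie in $[0,2]$, so the last two coordinates of every rotated key have absolute value at most $5$. The logit is therefore at most
$$\Gamma(1-\gamma)+3\cdot5^k\beta/\epsilon^2=\Gamma\le s^*-\beta.$$

*Output.* Raise the logits of the legal tuples with $\sigma=0$ to exactly $s^*$. This changes the distribution by at most $2^{-P-3}$ in $\ell_1$. These tuples now have equal probability, and all others together have probability at most $(n+1)^ke^{-\beta/4}\le2^{-P-4}$.

Every product of first value coordinates lies in $\{0,1\}$. By Lemma 5.2, the output is within $2^{-P-2}$ of $\Pr_z[C(x;z)=1]$. Round the weights by Lemma 3.9, at an additional cost of $2^{-P-1}$. Their formulas can be evaluated in $\mathsf{TC}^0$ by Fact 3.1. ∎

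RoPE is essential for this embedding. With zero frequencies, the output at a start row would be invariant under permutations of the letters.

### 5.4 Languages Recognized at High Order

**Theorem 5.4** (Regular languages). *Let $L$ be a regular language.*

- **Part 1.** *One head with $d=4$ and $k=O(n)$ recognizes $L$, using only the embedding above and a threshold on one output entry.*
- **Part 2.** *For every constant $m$, an $m$-layer Transformer with $d=4$ and $k=O(n^{1/m})$ recognizes $L$.*

*Proof.* Unrolling an automaton for $L$ gives a uniform circuit with $O(n)$ nodes and no auxiliary bits. Apply Lemma 5.3 with $i=0$, $h=n$ and $P=3$. At any precision $p\ge3$, comparing the output with $1/2$ proves Part 1.

For Part 2, let $m\ge2$ and $h=\lceil n^{1/m}\rceil$. Encode the elements of the transition monoid as letters with $\ell=O(1)$ bits. Let $C(x;z)=1$ if the $\ell$-bit number $z$ is smaller than the code of the product $x_1\cdots x_h$. This circuit has $O(h)$ nodes, and its acceptance probability is that code divided by $2^\ell$.

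The map $g_0$ first multiplies consecutive groups of four symbols in the monoid. It then splits the result into blocks of length $h$, pads the last block with identities, and puts a start row before each block. This uses at most $2\lceil n/4\rceil+h+1\le n+1$ rows. Unused rows are start rows.

By Lemma 5.3 with $P=p=\ell+3$, one layer determines all block products simultaneously. The next map rounds them to their codes and forms new blocks. After $m$ layers, one element remains, and it determines membership in $L$. ∎

The order in Part 1 is optimal, regardless of dimension and precision.

**Proposition 5.5** (Linear order is necessary for one head). *Let $L$ be regular and not in $\mathsf{AC}^0$. Suppose each row of $X$ depends only on $n$, its position and its own symbol. If $L$ is decided by thresholding an affine function of one fixed row of $\mathsf{Attn}(X)$, then $k=\Omega(n)$ for infinitely many $n$.*

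*Proof.* By [BCST92], a regular language is in $\mathsf{AC}^0$ exactly when, for each $t$, the syntactic image of the words of length $t$ contains no nontrivial group. So there are words $f_0,f_1$ of equal length whose images are the identity of a group and an element of order $\rho\ge2$ in it. Choose a context $(u,v)$ that distinguishes them.

For $y\in\{0,1\}^N$, membership of $uf_{y_1}\cdots f_{y_N}v$ depends only on $\sum_ly_l\bmod\rho$. It differs for residues $0$ and $1$.

Shift the threshold slightly so that all comparisons are strict, and multiply by the positive softmax denominator. Each resulting term depends on at most $k+1$ symbols. Membership is thus the sign of a polynomial of degree at most $k+1$ in $y$.

Averaging over permutations of $y$ gives a polynomial in $\sum_ly_l$ of no larger degree. It changes sign at least $\lfloor N/\rho\rfloor$ times, so $k+1\ge\lfloor N/\rho\rfloor=\Omega(n)$. ∎

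**Theorem 5.6** (Exact power of polynomial order). *A language is recognized by a Transformer with $O(1)$ layers and polynomial order, dimension and precision if and only if it lies in $\mathsf P^{\#\mathsf P[O(1)]}$. Dimension $4$ suffices.*

*Proof.* Suppose a polynomial-time machine makes $c$ queries to $f\in\#\mathsf P$, with answers less than $2^A$ for a polynomial $A$. Let the integer $y_0$ encode the input. For $l\le c$, let
$$y_l=2^Ay_{l-1}+f(\text{the }l\text{-th query}),$$
and let $y_{c+1}$ be the decision bit.

The integer $y_{l-1}$ records the input and all earlier answers. The class $\#\mathsf P$ contains the nonnegative integer functions computable in polynomial time, and is closed under addition and polynomial-time preprocessing. Hence each $y_l$ is a $\#\mathsf P$ function of $(1^n,y_{l-1})$. The tableau construction gives uniform polynomial-size circuits $C_l$ with
$$y_l=|\{z:C_l(y_{l-1};z)=1\}|.$$

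For layer $l$, apply Lemma 5.3 with $h=1$. Row $1$ holds the letter $y_{l-1}$, and all other rows are start rows. Take $P=p\ge|z|+3$ for all the circuits. The map $g_l$ multiplies entry $(0,1)$ by $2^{|z|}$ and rounds to obtain $y_l$. It then embeds $y_l$ for the next layer, or outputs it if $l=c+1$.

Conversely, the maps $g_l$ take polynomial time. It therefore suffices to evaluate a layer with two queries. Polynomially many nonadaptive queries can be merged into one, since $\sum_l2^{Al}f(x_l)$ is a $\#\mathsf P$ function of the list of queries.

Round the rotations as in Lemma 4.2. Each logit is now a polynomial-time computable number with polynomially many bits. Each bit of a row maximum $\mu_i=\max_{\mathbf j}s_i(\mathbf j)$ is a $\mathsf P^{\mathsf{NP}}$ predicate. By Fact 3.2, one merged query finds all the $\mu_i$.

Let $E_i(\mathbf j)$ be a polynomial-time computable nonnegative integer within $1$ of $2^Pe^{s_i(\mathbf j)-\mu_i}$. Scale the products of values to integers and split them into positive and negative parts $\nu^\pm$. The sums of $E_i$, $E_i\nu^+$ and $E_i\nu^-$ over all tuples are $\#\mathsf P$ functions. A second merged query returns them.

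The denominator $\sum_{\mathbf j}E_i(\mathbf j)$ is at least $2^P-1$. The resulting output error is thus $(n+1)^k2^{\mathrm{poly}(n)-P}$, where the polynomial does not depend on $P$. A large enough polynomial $P$ gives the required precision. ∎

## 6 Hardness

Section 6.1 recalls the two problems of [LLS+24]. Section 6.2 introduces a zero-sum problem, and Section 6.3 reduces it to one explicit layer. Section 6.4 presents four hardness results.

### 6.1 Fixed Membership and $(A_{F,r})^*$ Closure

**Definition 6.1** (The two problems, [FK19, AAM03]). The *fixed membership problem* fixes an $\omega$-regular language, presented by a morphism to a finite semigroup. Given nonempty words $u,v$, it asks whether $uv^\omega$ belongs to that language.

The *closure problem* fixes a finite monoid $A$, a set $F\subseteq A$ and an integer $r$. Let $A_{F,r}$ be the set of words of length at most $r$ whose product lies in $F$. The problem asks whether a given word lies in $(A_{F,r})^*$.

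For suitable fixed data, both problems are $\mathsf{NC}^1$-complete, by Proposition 7.1 of [FK19] and Theorem 7.3(a) of [AAM03].

For all fixed data, both are regular languages. The second is the star of a finite language. For the first, $\{u\#v:uv^\omega\in L\}$ is regular whenever $L$ is $\omega$-regular [CNP93].

### 6.2 Zero-sum Tuples

A *system of size $N$* is a matrix $A\in\{0,1\}^{N\times N}$ with at most three ones in each row. It is *solvable* if $Az=\mathbf 1$ for some $z\in\{0,1\}^N$.

**Lemma 6.2** (Hard systems). *Assume ETH. Let $h(n)\to\infty$ be an integer function computable in time $\mathrm{poly}(n)$, and let $N(n)=h(n)\lfloor(\log n)/3\rfloor$. Given $1^n$ and a system of size at most $N(n)$, solvability cannot be decided in time $\mathrm{poly}(n)$.*

*If also $h(n+1)\le3h(n)$ for large $n$, it cannot be decided in time $n^{\delta_1h(n)}$, where $\delta_1>0$ is a constant independent of $h$.*

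*Proof.* We use the standard reduction to one-in-three satisfiability (cf. [Sch78]). Give each literal its own unknown and impose $x+\bar x=1$. Replace a clause $l_1\vee l_2\vee l_3$ by
$$\bar l_1+f_1+f_2=1,\qquad f_2+l_2+f_3=1,\qquad f_3+f_4+\bar l_3=1,$$
with fresh unknowns $f_1,\dots,f_4$. These equations can be satisfied exactly when the clause is true. Repeat rows or add zero columns to make the matrix square. The reduction has linear size, so ETH excludes time $O(2^{\delta'N})$ for some $\delta'>0$.

Given a system of size $N$, find the least $n$ with $N(n)\ge N$. Then $N>N(n-1)=\omega(\log n)$, so $\mathrm{poly}(n)=2^{o(N)}$. This proves the first claim.

Under the growth condition, $h(n)\log n\le12N(n-1)<12N$ for large $N$. Taking $\delta_1=\delta'/13$ proves the second. ∎

**Definition 6.3** (Zero-sum problem). The input consists of vectors $a_0=0,a_1,\dots,a_n\in\mathbb Z^r$ with entries of absolute value at most $M$. The question is whether $\sum_ta_{j_t}=0$ for some tuple $\mathbf j\in J^k$ other than $\mathbf 0$.

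**Lemma 6.4** (Packing). *Let $1\le h\le\min\{k,\sqrt n\}$ and $1\le r\le\mathrm{poly}(n)$. A system of size $N\le h\lfloor(\log n)/3\rfloor$ reduces in time $\mathrm{poly}(n)$ to a zero-sum instance with*
$$M=k\,(2k)^{\lceil h/r\rceil}\,4^{\lceil N/r\rceil}.$$

*Proof.* Split the unknowns into $h$ groups, possibly empty, of size at most $(\log n)/3$. An *item* is a group together with an assignment to it. There are at most $hn^{1/3}<n$ items.

Each item has $h$ *group digits*, equal to $1$ for its own group and $0$ otherwise. It also has $N$ *equation digits*, which record its contribution to $Az$.

Distribute the digit positions among $r$ integers. Each integer receives at most $\lceil h/r\rceil$ group digits, in its lowest places and with radix $2k$. Above them it receives at most $\lceil N/r\rceil$ equation digits, with radix $4$. The first integer receives at least one group digit.

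Each item is now a vector in $\mathbb Z^r$. List these vectors as $c_1,\dots,c_n$, filling the remaining places with zero vectors. Let $\tau$ be the vector whose digits are all $1$. Then $\tau_1\equiv1\pmod k$.

In a sum of $k$ listed vectors, the group digits produce no carries. If the sum equals $\tau$, it therefore uses exactly one item from each group. The equation digits then sum to at most $3$, so they produce no carries either, and the items form a solution. Conversely, the $h$ items of a solution and $k-h$ copies of a zero vector sum to $\tau$.

Set $a_j=kc_j-\tau$ for $j\ge1$. Its entries are bounded by $M$. A tuple with $l$ nonzero indices has sum
$$k\sum_{t:\,j_t\ne0}c_{j_t}-l\tau.$$
If this vanishes, its first coordinate shows that $k$ divides $l$. Thus a tuple other than $\mathbf 0$ has sum zero exactly when $l=k$ and $\sum_tc_{j_t}=\tau$. ∎

### 6.3 An Explicit Hard Layer

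**Definition 6.5** (The layer $\mathsf H_{k,d}$). Let $d\ge4$. All key and value weight matrices are the identity. The second row of $W_Q$ is $(0,0,2,-1,\dots,2,-1)$, and its other rows are zero. The frequencies are any uniform choice, including all zero.

Fix a zero-sum instance with $r=d/2-1$, and define
$$G(\mathbf j)=\Big\|\sum_ta_{j_t}\Big\|_2^2,\qquad S=r(kM)^2,\qquad Z(\beta)=\sum_{\mathbf j\in J^k}e^{-\beta G(\mathbf j)}.$$
Each $G(\mathbf j)$ is an integer in $[0,S]$.

**Lemma 6.6** (The layer computes $1/Z$). *Given rationals $\beta\ge0$ and $0<\eta\le1$, one can compute in polynomial time an input $X$ with logit range at most $\beta S+3\eta$ such that*
$$|\mathsf H_{k,d}(X)_{0,1}-1/Z(\beta)|\le3\eta.$$

*Proof.* Let $\epsilon=\eta/\big(3(\beta+1)r(kM)^3\big)$ and $y_{j,c}=1+\epsilon(a_j)_c$. Define the rows
$$X_0=(1,\ d\beta/\epsilon^2,\ 1,\dots,1),\qquad X_j^\top=R_j\,(0,0,y_{j,1},y_{j,1}^2,\dots,y_{j,r},y_{j,r}^2)^\top\quad(j\ge1).$$
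Every query other than $q_0$ is zero. For query $0$, the rotation $R_{-j}$ cancels $R_j$. With $Y_c=\prod_ty_{j_t,c}$, we get
$$s_0(\mathbf j)=\frac{\beta}{\epsilon^2}\sum_{c=1}^r(2Y_c-Y_c^2)=\frac{\beta r}{\epsilon^2}-\beta\sum_{c=1}^r\Big(\frac{Y_c-1}{\epsilon}\Big)^2.$$
By Fact 3.6, the last sum differs from $G(\mathbf j)$ by at most $3r\epsilon(kM)^3$. Up to a common shift, each logit is thus within $\eta$ of $-\beta G(\mathbf j)$.

The product of first value coordinates is $1$ for $\mathbf j=\mathbf 0$ and $0$ otherwise, and $G(\mathbf 0)=0$. By Lemma 3.9, both claims hold with $2\eta$ in place of $3\eta$. Rounding $X$ costs at most another $\eta$. ∎

**Lemma 6.7** (Decoding). *Let $\beta^*=k\lceil\log(n+1)\rceil+3$. The zero-sum instance can be decided in either of two ways.*

- **Part 1.** *Approximate $\mathsf H_{k,d}$ within $1/10$ on one input of logit range at most $\beta^*S+1$.*
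- **Part 2.** *Approximate $\mathsf H_{k,d}$ to $O(S\log(2S)+k\log n)$ binary places on $S+1$ inputs of logit range at most $1$. The remaining work takes time $\mathrm{poly}(n,S)$.*

*Proof.* For Part 1, use Lemma 6.6 with $\beta=\beta^*$ and $\eta=1/30$. In a positive instance, $1/Z\le1/2$. In a negative instance, $Z\le1+e^{-3}$, so $1/Z>0.95$. The total error is at most $0.2$, which separates the two cases.

For Part 2, note that $Z(\beta)$ is a polynomial of degree at most $S$ in $u=e^{-\beta}$. Its constant term $N_0$ is the number of zero-sum tuples. Take $\beta_l=l/(2S^2)$ and $u_l=e^{-\beta_l}$ for $0\le l\le S$. For $\eta\le1/6$, the corresponding inputs have logit range at most $1$. Lagrange interpolation gives
$$N_0=\sum_{l=0}^SZ(\beta_l)\prod_{l'\ne l}\frac{u_{l'}}{u_{l'}-u_l}.$$

The nodes lie in $[1/2,1]$ and are at least $1/(4S^2)$ apart. Each coefficient therefore has absolute value at most $(4S^2)^S$.

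Also $1\le Z\le(n+1)^k$. An error $\zeta\le(n+1)^{-k}/2$ in $1/Z$ thus causes an error of at most $2\zeta(n+1)^{2k}$ in $Z$. Taking $\eta$, the evaluation error and the error in the coefficients to be $2^{-O(S\log(2S)+k\log n)}$ determines the integer $N_0$. The instance is positive exactly when $N_0>1$. ∎

### 6.4 Hardness Result

**Theorem 6.8** (Main result, optimality of the exponent $w$). *Assume ETH. Let $d\ge4$ and $w(n)\to\infty$. There is a polynomial $p$ for which the following holds on inputs of logit range at most $n^b$.*

- **Part 1.** *The layer $\mathsf H_{k,d}$ cannot be evaluated at precision $p$ in polynomial time.*
- **Part 2.** *If $w(n+1)\le2w(n)$, then for some $\delta>0$ it cannot be evaluated at precision $p$ in time $n^{\delta\min\{w,\sqrt n\}}$.*

*Consequently, under ETH, for $d\ge4$ and any nondecreasing $w$, the following are equivalent:*

1. *$w=O(1)$.*
2. *All uniform layers with these parameters can be evaluated in $\mathsf{TC}^0$ at every polynomial precision.*
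3. *All such layers can be evaluated in polynomial time at every polynomial precision.*

*Proof.* Choose an integer $c\ge1$ with $2k\le n^c$ and $d\le n^c$. Let
$$h=\Big\lfloor\frac{\min\{w,\sqrt n\}}{16(c+1)}\Big\rfloor,\qquad r=\frac d2-1\ge\frac d4.$$
Since $w\le k$, Lemma 6.4 applies to every system of size $N\le h\lfloor(\log n)/3\rfloor$. Since $w\le d(b+1)$, we have $h/r\le(b+1)/(4(c+1))$. Hence
$$\log M\le\frac hr(c+1)\log n+2c\log n+2\le\Big(\frac{b+1}4+2c\Big)\log n+2.$$
Using $\beta^*\le n^{c+1}$, we obtain
$$\beta^*S+1\le n^{b/2+C},\qquad C=8c+2.$$

If $b\ge2C$, this is at most $n^b$, and we use Part 1 of Lemma 6.7. If $b<2C$, then $S\le n^{2C}$, and we use Part 2 of that lemma.

In both cases, the system is decided with polynomial work and polynomially many evaluations on inputs of logit range at most $n^b$. One polynomial $p$ bounds the bit lengths of these inputs and the required number of output digits.

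Since $h\to\infty$, Lemma 6.2 proves Part 1. The growth condition on $w$ gives $h(n+1)\le3h(n)$ for large $n$. With $\delta=\delta_1/(64(c+1))$, the total time would be at most
$$\mathrm{poly}(n)\,n^{\delta_1h/2}\le n^{\delta_1h}.$$
Lemma 6.2 then proves Part 2. The equivalence follows from Part 1 and Lemma 4.2. ∎

When $b\ge2C$, the proof needs only additive error $1/10$. In that range, coarse approximation is no easier, up to a constant factor in the exponent.

**Theorem 6.9** (Threshold at logarithmic order). *Consider $\mathsf H_{k,4}$ on inputs with entries in $[-2,2]$. If $k=O(\log n)$, it can be evaluated in $\mathsf{TC}^0$ at every polynomial precision. If $k/\log n\to\infty$, then under ETH no polynomial-time algorithm approximates it within $1/10$.*

*Proof.* The logit range is $2^{O(k)}$, so the first claim follows from Lemma 4.2.

For the second, take $r=1$ and $h=\lfloor\min\{\sqrt{k/\log n},\sqrt n\}\rfloor$. Then $h\to\infty$, and Lemma 6.4 gives $\log M=O(h\log n)=o(k)$.

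Consider the input used in Part 1 of Lemma 6.7, before rounding. Replace $X_{0,2}=4\beta^*/\epsilon^2$ by $1$, and multiply the last two coordinates of every row by
$$\lambda=(4\beta^*/\epsilon^2)^{1/k}.$$
The logits and the first output column are unchanged.

We have $\log(4\beta^*/\epsilon^2)=O(\log n+\log M)=o(k)$, so $\lambda\to1$. Also $y_{j,1}\to1$ uniformly in $j$. All entries therefore have absolute value at most $\sqrt2+o(1)$. After rounding, a polynomial-time approximation would contradict Lemma 6.2. ∎

At a somewhat larger order, no hypothesis is needed.

**Theorem 6.10** (Unconditional failure of the $\mathsf{TC}^0$ bound). *For every integer $c\ge1$, some uniform layer with $d=4$ and $k\le2^{(\log n)^{1/c}}$ cannot be evaluated at precision $n$ in $\mathsf{TC}^0$.*

*Proof.* Let $r=2^{\lfloor(\log n)^{1/c}/4\rfloor}$. View the first $r^2$ letters as a zero-one matrix $x$. Let $C(x;z)$ test whether $z\in\{0,1\}^{r\times r}$ is a permutation matrix with $z\le x$ entrywise.

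This circuit has $O(r^3)$ nodes and acceptance probability $\mathrm{perm}(x)/2^{r^2}$. Lemma 5.3 with $P=n$ gives a layer with $k=O(r^3)\le2^{(\log n)^{1/c}}$. Its output at precision $n$ determines $\mathrm{perm}(x)$.

Any matrix can be padded with an identity block until its side length $r$ is a power of two. Taking $n=2^{(4\log r)^c}$, a $\mathsf{TC}^0$ evaluator would give uniform constant-depth threshold circuits of size $2^{O((\log r)^c)}$ for the permanent. This contradicts Fact 3.3. ∎

Finally, we return to the problems of [LLS+24].

**Theorem 6.11** (Fixed membership and closure). *Let $L$ be an $\mathsf{NC}^1$-complete fixed membership or closure problem. Consider Transformers with $O(1)$ layers and polynomial precision.*

1. *If $w=O(1)$, none recognizes $L$ unless $\mathsf{TC}^0=\mathsf{NC}^1$.*
2. *If $w=n^{o(1)}$, none recognizes $L$ unless every language in $\mathsf{NC}^1$ has constant-depth threshold circuits of size $2^{n^{o(1)}}$.*
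3. *For every $\varepsilon>0$, one with $d=4$ and $w\le k=O(n^\varepsilon)$ recognizes $L$.*

*Proof.* The first two claims follow from Theorem 4.3 and completeness. The third follows from Theorem 5.4, since $L$ is regular. ∎

## 7 Conclusion

The $\mathsf{TC}^0$ bound of [LLS+24] extends to all regimes in which $\min\{k,d(b+1)\}$ is bounded. Under ETH, it fails whenever this quantity tends to infinity and $d\ge4$. If also $\mathsf{TC}^0\ne\mathsf{NC}^1$, no regime with $d\ge4$ and nondecreasing $w$ both admits worst-case polynomial-time evaluation and solves the two $\mathsf{NC}^1$-complete problems. At polynomial order, four dimensions already give all of $\mathsf P^{\#\mathsf P[O(1)]}$.

The results have three limitations. The matching exponent is proved only for $w\le\sqrt n$. For small $b$, the lower bound uses polynomially many output digits, and coarse approximation may be easier there. Finally, the head of Section 5 has exponentially large weights that depend on $n$ and differ between key factors. We leave open whether a head whose weights come from a fixed finite set can recognize every regular language with RoPE as its only positional information.
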